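# Sharp-order iteration bounds for modulus-based methods with fixed preconditioners for linear complementarity problems of lattice Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far a preconditioner built from $A$ and the signs of $q$ can accelerate a modulus-based method for the linear complementarity problem (LCP). We allow arbitrary dense preconditioners, memory and predetermined step-dependent parameters. We require that the solution be a fixed point at which each modulus tests one complementarity pair. Let $A$ be the shifted Laplacian of a sufficiently large $d$-dimensional grid, with condition number $\kappa$, and let $q$ have alternating signs. We prove that the least number of rounds of modulus evaluations that reduces $\|A(z-z^*)\|_2$ by a factor $\varepsilon$ in the worst case has order $\kappa^{1/4}\log(1/\varepsilon)$ for $d=1$, $\sqrt{\kappa/\log\kappa}\,\log(1/\varepsilon)$ for $d=2$, and $\sqrt\kappa\,\log(1/\varepsilon)$ for $d\ge3$. These orders are attained by a globally convergent method that uses one shifted linear solve per round and ignores the signs of $q$. Upper and lower bounds in terms of the diagonal of $A^{-1}$ are also given for irreducible symmetric $M$-matrices.

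**Keywords:** linear complementarity problem; preconditioner; modulus-based method; lower bound; polynomial method

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(A,q)$ asks for vectors $z,v$ with

$$z\ge0,\qquad v=Az+q\ge0,\qquad z^\top v=0. \tag{1.1}$$

Discretized obstacle problems and American options lead to (1.1) with an $M$-matrix. The modulus-based matrix splitting (MMS) method of Bai [1] and the new MMS (NMMS) method of Wu and Li [2] solve it by alternating a componentwise absolute value with a linear solve whose matrix is fixed in advance. The many variants are surveyed in [3].

Dai et al. [4] accelerated such methods with a preconditioner built from the columns $k$ for which $q_k<0$. Yu, Yuan and Zhang [5] extended it to $H_+$-matrices, taking

$$p_{ii}=1,\qquad p_{ik}=|a_{ik}|/a_{kk}\ \text{ if } i\ne k,\ q_k<0,\qquad p_{ik}=0\ \text{ otherwise}. \tag{1.2}$$

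Their preconditioned NMMS (PNMMS) method is the case $Q=P\Omega$, with $\Omega$ positive diagonal, of the following iteration.

**Method 1.1.** *Let $PA=\bar M-\bar N$, and let $P$, $Q$ and $Q+\bar M$ be nonsingular. Given $z^0$, solve for $k=0,1,\dots$*

$$(Q+\bar M)z^{k+1}=\bar Nz^k+|Qz^k-P(Az^k+q)|-Pq. \tag{1.3}$$

The symmetric test problems of [5] are shifted Laplacians in one and two dimensions, with $q$ of alternating sign. The reported iteration counts improve by a modest factor, but in the American option example they still grow almost linearly with the condition number $\kappa$. For a linear system, the preconditioner $A^{-1}$ would finish in one step. We ask what the best possible preconditioner can do for these LCPs when it knows $A$ and the signs of $q$.

To our knowledge, the best previous bound for modulus methods on these problems is $O(\sqrt\kappa)$ steps per digit. It follows from the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of Dong and Jiang [6]. Giselsson and Boyd [7] showed that this factor is tight for Douglas–Rachford splitting over a class of convex problems. Zhang and White [8] observed $\kappa^{1/4}$ behavior of GMRES-accelerated ADMM, but for equality constraints, where the iteration is linear. The classical lower bounds [9] concern methods that access $A$ through products, so they do not apply when $A^{-1}$ is available. The recent mesh-dependence results [10, 11] concern particular algorithms.

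In this paper we define a class of *modulus schemes*. It contains Method 1.1 for every choice of matrices that gives the correct solution on the sign pattern in question. For the Laplacian with shift $\delta\in(0,1]$ on a sufficiently large grid, with alternating signs in $q$, we prove that the optimal worst-case number of rounds per digit in this class has order

$$\frac1{\sqrt{\delta\,g_d(\delta)}}\ \asymp\ \begin{cases}\kappa^{1/4},&d=1,\\ \sqrt{\kappa/\log\kappa},&d=2,\\ \sqrt\kappa,&d\ge3,\end{cases} \tag{1.4}$$

where $g_d$ is the diagonal of the lattice Green function. Thus the square-root bound can be beaten exactly in dimensions one and two, and no preconditioner in the class gives a count independent of $\kappa$. On these problems the signs of $q$ are worth at most a constant factor.

The lower bounds adapt the polynomial method of Boolean complexity [12, 13], with the support of the solution as the Boolean input. The upper bound combines FISTA [14] with the accumulation of regularization terms used by Allen-Zhu [15] and by Lan, Ouyang and Zhang [16]. The gain over $\sqrt\kappa$ comes from a Lipschitz estimate for the map $q\mapsto v^*$.

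Section 2 collects preliminary results. Section 3 defines modulus schemes and relates them to the PNMMS method. Section 4 presents the new method and its convergence analysis, and Section 5 gives a lower bound for general matrices. Section 6 proves (1.4), and Section 7 concludes.

## 2. Preliminaries

Throughout, $A$ is symmetric positive definite, $\|x\|_A=(x^\top Ax)^{1/2}$, and $\mathbf 1$ is the vector of ones. Inequalities are entrywise, and $\preceq$ is the semidefinite order. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. An $M$-matrix has nonpositive off-diagonal entries and a nonnegative inverse. An $H_+$-matrix has positive diagonal and a comparison matrix that is an $M$-matrix. Symmetric $H_+$-matrices are positive definite.

For $S\subseteq[n]=\{1,\dots,n\}$, let $G_S$ be $(A_{SS})^{-1}$ padded with zeros to size $n\times n$. Then $G_SAG_S=G_S$ and $0\preceq G_S\preceq A^{-1}$.

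Problem (1.1) has a unique solution $(z^*,v^*)$. If $S$ is the support of $z^*$, then

$$z^*=-G_Sq,\qquad v^*=(I-AG_S)q. \tag{2.1}$$

The solution is *nondegenerate* if $z^*+v^*>0$. In that case (2.1) holds with the same $S$ for all nearby $q$. In general, (2.1) gives the solution on a closed convex cone for each $S$, and these cones cover $\mathbb R^n$. Subdividing a segment accordingly gives

$$\|v^*(q)-v^*(q')\|_2\le\Gamma(A)\|q-q'\|_2,\qquad \Gamma(A):=\max_S\|I-AG_S\|_2 . \tag{2.2}$$

**Lemma 2.1** ([17]). *If $A$ is an $M$-matrix and $S\subseteq T$, then $0\le G_S\le G_T$. If $A$ is an $H_+$-matrix, then $|(A_{SS})^{-1}|\le(\langle A\rangle_{SS})^{-1}$.*

**Lemma 2.2** ([14, Theorem 4.4]). *Let $\psi$ be convex with $\sigma^{-1}$-Lipschitz gradient, and let $v^*$ minimize $\psi$ over $v\ge0$. Given any $v^0$, put $w^1=v^0$, $t_1=1$ and*

$$\begin{aligned}y^l&=w^l-\sigma\nabla\psi(w^l),& v^l&=\tfrac12(y^l+|y^l|),\\ t_{l+1}&=\tfrac12\big(1+\sqrt{1+4t_l^2}\big),& w^{l+1}&=v^l+\tfrac{t_l-1}{t_{l+1}}(v^l-v^{l-1}).\end{aligned} \tag{2.3}$$

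*Then $\psi(v^k)-\psi(v^*)\le2\|v^0-v^*\|_2^2/(\sigma(k+1)^2)$ for $k\ge1$.*

**Lemma 2.3** (see [18, 19]).

1. *(Markov) A real polynomial $\pi$ of degree at most $k$ satisfies $|\pi'|\le k^2(\max_{[0,1]}\pi-\min_{[0,1]}\pi)$ on $[0,1]$.*
2. *(Bernstein) Let $b>0$. If the uniform distance on $[0,1]$ from $\varphi$ to the polynomials of degree at most $N$ is $O(e^{-bN})$, then $\varphi$ extends holomorphically to the interior of the ellipse with foci $0,1$ and right vertex $\cosh^2(b/2)$.*
3. *(Pringsheim) A power series with nonnegative coefficients and radius of convergence $t_*\in(0,\infty)$ is singular at $t_*$.*

## 3. Modulus schemes and the PNMMS method

Let $U\subseteq\mathbb R^n$ be open. It represents what the preconditioner knows about $q$. Thus $U$ is an orthant if the signs are known, and $U=\mathbb R^n$ if nothing is known.

**Definition 3.1.** A *modulus scheme of depth $k$ on $U$* is a map $\Phi$ computed by

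$$y^j=X_jz+Y_jq+\sum_{l<j}W_{jl}|y^l|\quad(1\le j\le k),\qquad \Phi(z,q)=Xz+Yq+\sum_{l\le k}W_l|y^l|.$$

The vectors $y^j$ may have any dimensions, and the matrices may depend arbitrarily on $A$ and $U$. Two conditions are imposed.

- **(C1)** $\Phi(z^*(q),q)=z^*(q)$ for all $q\in U$.
- **(C2)** For each component of each $y^j$ there are an index $i$ and signs $\tau_0,\tau_1\in\{\pm1\}$ with the following property. Whenever $q\in U$ has a nondegenerate solution and $z=z^*(q)$, the component has sign $\tau_1$ if $z_i^*>0$ and sign $\tau_0$ if $z_i^*=0$.

The *reduction factor* of $\Phi$ in a given norm is

$$\varepsilon(\Phi)=\sup_{q\in U,\ z\ne z^*(q)}\frac{\|\Phi(z,q)-z^*(q)\|}{\|z-z^*(q)\|}.$$

A composition of schemes is a scheme. Depths add, and reduction factors are submultiplicative.

**Remark 3.1.** Condition (C2) holds when, at the exact start $z=z^*$, each modulus has an argument $\pm(\Omega_1z^*-\Omega_2v^*)$ with positive diagonal $\Omega_1,\Omega_2$. This covers the following methods.

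- $k$ steps of the NMMS method form a scheme of depth $k$.
- $k$ steps of the MMS method, started from $x^0=\frac\gamma2\big(z-\Omega^{-1}(Az+q)\big)$ and followed by the output $(|x^k|+x^k)/\gamma$, form a scheme of depth $k+1$.
- Their left-preconditioned, multi-step and momentum variants with predetermined parameters are also schemes.

The definition excludes matrices or coefficients that are adapted to the iterates, as in active-set methods and line searches. It also excludes moduli that aggregate many constraints, as in monotone multigrid. Moduli evaluated one after another count as separate rounds.

We call $F\subseteq[n]$ *free in $U$* if every $S\supseteq[n]\setminus F$ is the support of a nondegenerate solution for some $q\in U$. For example, $[n]$ is free in $\mathbb R^n$. The next result shows that (C2) is no restriction on Method 1.1.

**Theorem 3.1.** *Let $A$ be a symmetric $M$-matrix. Let $[n]=K\cup F$ be a partition such that each $i\in F$ has $a_{ik}\ne0$ for some $k\in K$, and put $U=\{q:q_K<0,\ q_F>0\}$. Then $F$ is free in $U$. If a step of Method 1.1, with matrices fixed on $U$, satisfies (C1), then it satisfies (C2).*

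*Proof.* Let $q\in U$ and $k\in K$. If $z^*_k=0$, then $v_k^*\le q_k<0$, which is impossible. Hence $z_K^*>0$ and $v_K^*=0$ on $U$.

Put $\hat z=G_K\mathbf 1$. Then $\hat z_K>0$, $(A\hat z)_K=\mathbf 1$ and $(A\hat z)_F<0$, so $-A\hat z\in U$. Consequently every nonnegative complementary pair $(z,v)$ near $(\hat z,0)$ is the solution for a vector $q=v-Az$ in $U$. This proves that $F$ is free.

For (1.3), condition (C1) says that $\min(Qz^*,Pv^*)=0$ on $U$. Let $a^\top$ and $b^\top$ be corresponding rows of $Q$ and $P$. The pairs just constructed show that $b_F\ge0$.

Suppose that $b_i>0$ for some $i\in F$, and take $v$ to be a small positive multiple of $e_i$. Then $a^\top z=0$ for all $z\ge0$ near $\hat z$ with $z_i=0$, so $a=a_ie_i$. Here $a_i>0$, because $Q$ is nonsingular and $a^\top z^*\ge0$ on $U$. In particular $i$ is unique. The argument of the modulus is $a_iz_i^*-b_iv_i^*$, as (C2) requires.

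Since $P$ has no zero column, every $i\in F$ arises in this way. As $Q$ is nonsingular, each remaining row, for which $b_F=0$, has $a_K\ne0$. The argument of its modulus is $a^\top z^*$, which is nonnegative on $U$. We can perturb $z_K^*$ in any direction while keeping $q\in U$, so this argument is positive throughout $U$. $\square$

By continuity, (C1) is necessary for Method 1.1 to converge to the solution for all $q\in U$. Preconditioning an LCP can destroy this property [20], and this happens for the iteration as printed in [5].

**Example 3.1.** Let $A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$ and $q=(-1,1)^\top$, so that $z^*=(\frac12,0)^\top$. Then (1.2) gives $P=\begin{pmatrix}1&0\\1/2&1\end{pmatrix}$. Take $\Omega=2I$, $Q=P\Omega$ and $\bar N=0$. The matrix

$$\langle Q+\bar M\rangle-|P||\Omega-A|=\begin{pmatrix}4&-2\\-2&3\end{pmatrix}$$

is an $M$-matrix, so the spectral radius hypothesis of [5, Theorem 4.1] holds and the iteration is a contraction. Its fixed point, however, is $(\frac25,-\frac15)^\top\ne z^*$.

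For $M$-matrices the remedy is to take $Q$ positive diagonal. Indeed $v_K^*=0$ implies $Pv^*=v^*$ for the matrix (1.2), so (C1) holds. Our lower bounds apply to this corrected method.

## 4. The accumulated shift method and its convergence analysis

Fix $0<\lambda\le\lambda_{\min}(A)$ and put

$$\sigma_j=2^j\lambda,\qquad A_j=A+(\sigma_j-\lambda)I .$$

Thus $A_j\succeq\sigma_jI$ and $A_{j+1}=A_j+\sigma_jI$. Let $J$ be the least positive integer with $\sigma_J\ge\|A\|_2$. Given numbers $\Gamma_j\ge\Gamma(A_j)$, set

$$\Lambda=\sum_{j=1}^J\sqrt{\Gamma_j},\qquad k_j=\big\lfloor8\Lambda\sqrt{\Gamma_{j+1}}\big\rfloor\quad(0\le j<J),\qquad k_J=17 .$$

**Method 4.1 (accumulated shift method, one cycle).** *Given $z$, set $v^0=Az+q$ and $q^{(0)}=q$. For $j=0,\dots,J$:*

1. *Starting from $v^0$, take $k_j$ steps of (2.3) with $\sigma=\sigma_j$ and $\nabla\psi(v)=A_j^{-1}(v-q^{(j)})$. Call the result $\bar v^j$.*
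2. *If $j<J$, set $\bar z^j=A_j^{-1}(\bar v^j-q^{(j)})$ and $q^{(j+1)}=q^{(j)}-\sigma_j\bar z^j$.*

*Return $\Phi(z,q)=A^{-1}(\bar v^J-q)$.*

Each inner step uses one modulus and one solve with a shift of $A$. There is one further solve per stage. None of the matrices depends on $q$.

**Theorem 4.1.** *Let $A$ be symmetric positive definite. Method 4.1 is a modulus scheme on $\mathbb R^n$ of depth at most $8\Lambda^2+17$, and for all $z$ and $q$,*

$$\|A(\Phi(z,q)-z^*)\|_2\le\tfrac12\|A(z-z^*)\|_2 .$$

*Proof.* The depth is $\sum_jk_j\le8\Lambda^2+17$. Suppose first that $z=z^*$. By induction, each LCP$(A_j,q^{(j)})$ has the solution $(z^*,v^*)$, all inner iterates equal $v^*$, and each modulus at stage $j$ has argument $v^*-\sigma_jz^*$. This gives (C1) and (C2).

For general $z$, let $(z_*^j,v_*^j)$ solve LCP$(A_j,q^{(j)})$ and put $R_j=\|v^0-v_*^j\|_2$. Then $R_0=\|A(z-z^*)\|_2$. The vector $v_*^j$ minimizes $\psi(v)=\frac12\|v-q^{(j)}\|^2_{A_j^{-1}}$ over $v\ge0$, so

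$$\psi(v)-\psi(v_*^j)\ge\tfrac12\|v-v_*^j\|^2_{A_j^{-1}}\qquad(v\ge0).$$

Lemma 2.2 and $A_j\succeq\sigma_jI$ therefore give

$$\|\bar v^j-v_*^j\|_{A_j^{-1}}\le\frac{2R_j}{\sqrt{\sigma_j}\,(k_j+1)},\qquad \|\bar z^j-z_*^j\|_2\le\frac{2R_j}{\sigma_j(k_j+1)}. \tag{4.1}$$

The pair $(z_*^j,v_*^j)$ also solves LCP$(A_{j+1},q^{(j)}-\sigma_jz_*^j)$. By (2.2) and (4.1),

$$\|v_*^{j+1}-v_*^j\|_2\le\Gamma_{j+1}\sigma_j\|\bar z^j-z_*^j\|_2\le\eta_jR_j,\qquad \eta_j:=\frac{\sqrt{\Gamma_{j+1}}}{4\Lambda}.$$

Thus $R_{j+1}\le(1+\eta_j)R_j$. Since $\sum_{j<J}\eta_j=\frac14$, we obtain

$$R_J\le e^{1/4}R_0,\qquad \|v_*^J-v^*\|_2\le\Big(\prod_{j<J}(1+\eta_j)-1\Big)R_0\le(e^{1/4}-1)R_0 .$$

Finally $A_J\preceq2\sigma_JI$, so the first inequality in (4.1) gives $\|\bar v^J-v_*^J\|_2\le\frac{2\sqrt2}{18}R_J$. Hence

$$\|A(\Phi(z,q)-z^*)\|_2=\|\bar v^J-v^*\|_2\le\Big(e^{1/4}-1+\frac{\sqrt2}{9}e^{1/4}\Big)R_0\le0.49R_0 .\qquad\square$$

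The cost is thus governed by $\Gamma$, which can be much smaller than $\sqrt\kappa$.

**Theorem 4.2.** *Let $A$ be a symmetric $H_+$-matrix, and let $w>0$ satisfy $\langle A\rangle w\ge0$. Then*

$$\Gamma(A)^2\le\max_i\frac{(\langle A\rangle^{-1}w)_i}{w_i\,(\langle A\rangle^{-1})_{ii}}. \tag{4.2}$$

*Proof.* Let $T_S=I-AG_S$. Its rows indexed by $S$ vanish. For $i\notin S$, row $i$ has the entry $1$ in column $i$, the entries $-A_{iS}(A_{SS})^{-1}$ in the columns $S$, and zeros elsewhere. By Lemma 2.1, $|T_S|$ is bounded by the corresponding matrix for $\langle A\rangle$. We may therefore assume $A=\langle A\rangle$, so that $T_S\ge0$. Then

$$T_S^\top w=w-G_SAw\le w .$$

By Lemma 2.1 again, row $i$ of $T_S$ is at most row $i$ of $T_{[n]\setminus\{i\}}$. Call the latter $h^\top$. We have $h_i=1$, and $h^\top A$ vanishes outside column $i$. Hence $h^\top=e_i^\top A^{-1}/(A^{-1})_{ii}$. It follows that $T_Sw\le cw$, where $c$ is the right side of (4.2). Thus $T_S^\top T_Sw\le cw$, and $\|T_S\|_2^2\le c$. $\square$

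**Corollary 4.1.** *Let $A$ be an irreducible symmetric $M$-matrix and $\lambda=\lambda_{\min}(A)$. Then Method 4.1 can be run with depth at most*

$$8J^2\big(\lambda\min_i(A^{-1})_{ii}\big)^{-1/2}+17,\qquad J=\max\{1,\lceil\log_2\kappa\rceil\}.$$

*Proof.* Choose $w>0$ with $Aw=\lambda w$. Then $A_jw=\sigma_jw$, and (4.2) gives $\Gamma(A_j)^{-2}\ge\sigma_j\min_i(A_j^{-1})_{ii}$. Moreover $\sigma_jA_j^{-1}\succeq\lambda A^{-1}$, since $\sigma_j/(\nu+\sigma_j-\lambda)\ge\lambda/\nu$ for $\nu\ge\lambda$. So every $\Gamma_j$ can be taken equal to $(\lambda\min_i(A^{-1})_{ii})^{-1/2}$. $\square$

## 5. A lower bound for all modulus schemes

Let $F$ be free in $U$. We identify $s\in\{0,1\}^F$ with the set $S=([n]\setminus F)\cup\{i:s_i=1\}$. The next lemma says that a good scheme of small depth yields a low-degree approximation to $s\mapsto G_S$.

**Lemma 5.1.** *Let $\Phi$ be a modulus scheme of depth $k$ on $U$. There are matrices $E(s)$ and $H(s)$, whose entries are polynomials of degree at most $k$, such that for all $s\in\{0,1\}^F$,*

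$$G_S-H(s)=E(s)G_S,\qquad\|E(s)\|\le\varepsilon(\Phi). \tag{5.1}$$

*Here the operator norm and $\varepsilon(\Phi)$ refer to the same, arbitrary, vector norm.*

*Proof.* Put $s_i=1$ for $i\notin F$. In the definition of $\Phi$, replace the modulus of each component $y$ by $(\tau_0+(\tau_1-\tau_0)s_i)y$, with $i,\tau_0,\tau_1$ from (C2). Each round raises the degree in $s$ by at most one. The output therefore becomes $E(s)z-H(s)q$, with $E$ and $H$ of degree at most $k$.

Fix $s$, and choose $q^s\in U$ whose solution is nondegenerate with support $S$. By (C2) and continuity, $\Phi(z,q)=E(s)z-H(s)q$ near $(z^*(q^s),q^s)$. Varying $z$ and using (C1) shows that $\|E(s)\|\le\varepsilon(\Phi)$. For all $q$ near $q^s$, conditions (C1) and (2.1) give

$$-G_Sq=-E(s)G_Sq-H(s)q,$$

which is the identity in (5.1). $\square$

If the $s_i$ are independent Bernoulli variables with a common mean, then $\mathbb E H(s)$ is a polynomial of degree at most $k$ in that mean. We use this observation twice.

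**Theorem 5.1.** *Let $A$ be symmetric positive definite, let $F\ne\emptyset$ be free in $U$, and put $C=(A^{-1})_{FF}$. Every modulus scheme on $U$ with $\varepsilon(\Phi)\le\frac14$ in the norm $\|\cdot\|_A$ has depth*

$$k\ge\Big(\frac{\|C\|_2}{24\max_iC_{ii}}\Big)^{1/2}.$$

*Proof.* Put $\gamma=\max_iC_{ii}/\|C\|_2$. Let $u$ be a unit eigenvector of $C$ for its largest eigenvalue, extended by zeros. Omit each $i\in F$ from $S$ independently with probability $p$, and define

$$f(p)=\frac{\mathbb E\,u^\top G_Su}{\|C\|_2},\qquad \pi(p)=\frac{\mathbb E\,u^\top H(s)u}{\|C\|_2}.$$

Then $0\le f\le1$, $f(0)=1$ and $f(1)=0$. Since

$$|u^\top E(s)G_Su|\le\tfrac14\|u\|_{A^{-1}}\|G_Su\|_A\le\tfrac14\|C\|_2,$$

Lemma 5.1 gives $|f-\pi|\le\frac14$.

For $p>0$, let $w_i=u_i/p$ if $i\notin S$, and $w_i=0$ otherwise. Then $G_Sw=0$, so

$$u^\top G_Su=(u-w)^\top G_S(u-w)\le(u-w)^\top A^{-1}(u-w).$$

The entries of $u-w$ are independent and centered, with variances $u_i^2(1-p)/p$. Taking expectations gives $f(p)\le\gamma/p$.

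Thus $f(p_0)\le\frac14$ at $p_0=\min(1,4\gamma)$, and $\pi(0)-\pi(p_0)\ge\frac14$. Since $-\frac14\le\pi\le\frac54$ on $[0,1]$, Markov's inequality yields $1/(16\gamma)\le\frac32k^2$. $\square$

**Corollary 5.1.** *Let $A$ be an irreducible symmetric $M$-matrix whose inverse has constant diagonal $g$, and let $\lambda=\lambda_{\min}(A)$. The least depth of a modulus scheme on $\mathbb R^n$ with $\varepsilon(\Phi)\le\frac14$ in $\|\cdot\|_A$ lies between $(24\lambda g)^{-1/2}$ and $O\big((1+\log\kappa)^3(\lambda g)^{-1/2}\big)$.*

*Proof.* The lower bound is Theorem 5.1 with $F=[n]$. For the upper bound, use Corollary 4.1 and note that $r$ cycles have reduction factor at most $\sqrt\kappa\,2^{-r}$ in $\|\cdot\|_A$. $\square$

## 6. The lattice test problems

Let $B_m=\{1,\dots,m\}^d$, $n=m^d$ and $\delta>0$. Let $L_m(\delta)$ be the matrix indexed by $B_m$ with diagonal $2d+\delta$, entry $-1$ between nearest neighbors, and zeros elsewhere. Put

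$$U_m=\{q:\ q_x<0\text{ if $x_1$ is odd},\ q_x>0\text{ if $x_1$ is even}\}.$$

For $d=2$ and even $m$, these are the matrix and sign pattern of [5, Example 6.1]. For $d=1$ they are, up to a positive scalar, those of the American option problem [5, Example 6.3]. The condition number tends to $1+4d/\delta$ as $m\to\infty$. By Theorem 3.1, the set $F=\{x\in B_m:x_1\text{ even}\}$ is free in $U_m$.

Define

$$g_d(\delta)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{d\xi}{\delta+4\sum_i\sin^2(\xi_i/2)},\qquad \omega_d(\delta)=\sqrt{\delta g_d(\delta)}\le1 .$$

The denominator is comparable to $\delta+|\xi|^2$. Hence, for $0<\delta\le8d+2$ and with constants depending only on $d$,

$$g_1(\delta)\asymp\delta^{-1/2},\qquad g_2(\delta)\asymp\log(2+1/\delta),\qquad g_d(\delta)\asymp1\quad(d\ge3). \tag{6.1}$$

We use the walk on $\mathbb Z^d$ which at each step dies with probability $\delta/(2d+\delta)$ and otherwise moves to a uniformly chosen neighbor. By the Neumann series, $(2d+\delta)G_S(x,y)$ is the expected number of visits to $y$, starting from $x$, before the walk dies or leaves $S$. This also defines $G_S$ for infinite $S$, and $G_{\mathbb Z^d}(x,x)=g_d(\delta)$. For $y\in S$, the Markov property gives

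$$\delta(G_S\mathbf 1)_x=\mathbb P_x(\text{all visited sites lie in }S),\qquad \frac{G_S(x,y)}{G_S(y,y)}=\mathbb P_x(\text{$y$ is visited before leaving }S). \tag{6.2}$$

**Theorem 6.1.** *Let $0<\delta\le1$. For every $m$, Method 4.1 for $L_m(\delta)$ can be run with depth at most $C_d/\omega_d(\delta)$, where $C_d$ depends only on $d$.*

*Proof.* Apply (4.2) with $w=\mathbf 1$. By symmetry and (6.2),

$$\Gamma(L_m(\delta))^2\le\max_y\sum_{x\in B_m}\frac{G_{B_m}(x,y)}{G_{B_m}(y,y)}\le\sum_{x\in\mathbb Z^d}\frac{G_{\mathbb Z^d}(x,0)}{g_d(\delta)}=\frac1{\delta g_d(\delta)} .$$

This holds for every positive shift. With $\lambda=\delta$ we have $A_j=L_m(\sigma_j)$, so we may take $\Gamma_j=1/\omega_d(\sigma_j)$.

We have $\sigma_j\le8d+2$ for $j\le J$, and $\log(2+1/\delta)\le(1+j)\log(2+1/\sigma_j)$. Therefore (6.1) gives, in every dimension,

$$\sigma_jg_d(\sigma_j)\ge c_d\,2^{j/2}\,\delta g_d(\delta).$$

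Hence $\Lambda\le c_d^{-1/4}\omega_d(\delta)^{-1/2}\sum_{j\ge1}2^{-j/8}$, and Theorem 4.1 applies. $\square$

The matching lower bound holds at every accuracy and in a wide class of norms.

**Theorem 6.2.** *Fix $d$, $\delta>0$ and $k\ge0$. Put $g=g_d(\delta)$, and define $\alpha,\beta>0$ by*

$$2\cosh\alpha=2+\delta,\qquad\cosh^2(\beta/2)=\exp(4g\alpha\sinh\alpha).$$

*For each $m$, let $\Phi_m$ be a modulus scheme for $L_m(\delta)$ on $U_m$ of depth at most $k$. Measure errors in norms equivalent to a fixed $\ell^p$ norm, $1\le p\le\infty$, with constants independent of $m$. Then*

$$\liminf_{m\to\infty}\varepsilon(\Phi_m)\ge e^{-\beta k}.$$

*Moreover, $\beta\le25\,\omega_d(\delta)$ if $\delta\le1$.*

*Proof.* Let $k\ge1$, and suppose that $\varepsilon(\Phi_m)\le e^{-bk}$ along a subsequence, where $b>0$. We show that $b\le\beta$.

*Step 1: reduction to one variable.* Let $R$ be the number of distinct sites with even first coordinate that the walk visits. Keep each site of $F$ in $S$ independently with probability $t$. By (6.2),

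$$\varphi_m(t):=\frac\delta n\,\mathbb E\,\mathbf 1^\top G_S\mathbf 1=\frac1n\sum_{x\in B_m}\mathbb E_x\big[t^R;\ \text{the walk stays in }B_m\big].$$

This is the classical relation between random traps and the range of a walk; see [21]. The walk survives $l$ steps with probability $(2d/(2d+\delta))^l$, and the proportion of sites within distance $l$ of the boundary tends to zero. Hence, uniformly on $[0,1]$,

$$\varphi_m(t)\to\varphi(t):=\tfrac12\big(\mathbb E_0t^R+\mathbb E_{e_1}t^R\big).$$

The $r$-fold iterate of $\Phi_m$ has depth at most $kr$. Along the subsequence, its reduction factor in $\ell^p$ is at most $De^{-bkr}$, with $D$ independent of $m$ and $r$. Apply Lemma 5.1 to this iterate. Since $0\le\delta G_S\mathbf 1\le\mathbf 1$, Hölder's inequality gives

$$\frac\delta n\big|\mathbf 1^\top(G_S-H(s))\mathbf 1\big|\le De^{-bkr}.$$

So $\varphi_m$ is within $De^{-bkr}$ of the polynomials of degree at most $kr$. Letting $m\to\infty$ with $r$ fixed gives the same bound for $\varphi$, for every $r$.

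By Bernstein's theorem, $\varphi$ extends holomorphically to an ellipse containing $[0,\cosh^2(b/2))$. Also, $\varphi$ is a power series with nonnegative coefficients and radius of convergence $t_*\ge1$. The extension agrees with the series on the convex intersection of their domains. Pringsheim's theorem therefore gives

$$t_*\ge\cosh^2(b/2). \tag{6.3}$$

*Step 2: an upper bound for $t_*$.* For an integer $l\ge1$, let $\mathcal E_l$ be the event that the walk reaches the hyperplane $x_1=l$, and put $V=\{x\in\mathbb Z^d:x_1<l\}$. Then

$$\mathbb P_y(\mathcal E_l)=e^{-\alpha(l-y_1)}\quad(y_1\le l),\qquad\sum_{y:\,y_1=j}G_{\mathbb Z^d}(0,y)=\frac{e^{-\alpha|j|}}{2\sinh\alpha}.$$

Indeed, as functions $h$ of the first coordinate, both quantities are bounded. The first satisfies $(2+\delta)h(j)-h(j-1)-h(j+1)=0$ for $j<l$, with $h(l)=1$. The second satisfies the same equation on $\mathbb Z$, with right side $1$ at $j=0$.

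Subtracting the visits made after the hyperplane is reached, we find

$$\sum_{y:\,y_1=j}G_V(0,y)=\frac{e^{-\alpha j}-e^{-\alpha(2l-j)}}{2\sinh\alpha}\qquad(0\le j<l).$$

For $y\in V$, the Markov property, (6.2) and $G_V(y,y)\le g$ give

$$\mathbb P_0(\text{$y$ is visited before leaving }V\mid\mathcal E_l)\ge\frac{G_V(0,y)\,e^{\alpha y_1}}{g}.$$

Summing over the sites with even $y_1\in[0,l)$ yields

$$\mathbb E_0[R\mid\mathcal E_l]\ge\sum_{\substack{0\le j<l\\ j\text{ even}}}\frac{1-e^{-2\alpha(l-j)}}{2g\sinh\alpha}\ge\frac{l}{4g\sinh\alpha}-c,$$

with $c$ independent of $l$. For $t>1$, Jensen's inequality now gives

$$\mathbb E_0t^R\ge e^{-\alpha l}\,t^{\,l/(4g\sinh\alpha)-c}.$$

If $\log t>4g\alpha\sinh\alpha$, the right side is unbounded in $l$. Thus $t_*\le\cosh^2(\beta/2)$, and (6.3) gives $b\le\beta$.

*Step 3: the remaining claims.* Powers of a scheme of depth zero have depth zero. Reduction factors bounded by a constant below $1$ along a subsequence would therefore contradict the case $k=1$. This settles $k=0$.

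If $\delta\le1$, then $\alpha\sinh\alpha\le\sinh^2\alpha=\delta+\delta^2/4\le5\delta/4$. Since $\delta g\le1$,

$$\beta^2/4\le\sinh^2(\beta/2)\le e^{5\delta g}-1\le(e^5-1)\delta g,$$

and so $\beta\le25\sqrt{\delta g}$. $\square$

We can now state (1.4) precisely.

**Theorem 6.3.** *Let $0<\delta\le1$ and $0<\varepsilon\le\frac12$. Let $N_m$ be the least depth of a modulus scheme for $A=L_m(\delta)$ on $U_m$ whose reduction factor in the norm $x\mapsto\|Ax\|_2$ is at most $\varepsilon$. For all $m\ge m_0(d,\delta,\varepsilon)$,*

$$\frac{\log(1/\varepsilon)}{25\,\omega_d(\delta)}\le N_m\le C_d'\,\frac{\log(1/\varepsilon)}{\omega_d(\delta)},\qquad \omega_d(\delta)\asymp\begin{cases}\delta^{1/4},&d=1,\\ \sqrt{\delta\log(2+1/\delta)},&d=2,\\ \sqrt\delta,&d\ge3.\end{cases}$$

*The upper bound holds for every $m$, by a scheme valid for all $q\in\mathbb R^n$.*

*Proof.* For the upper bound, repeat Method 4.1 $\lceil\log_2(1/\varepsilon)\rceil$ times and use Theorems 4.1 and 6.1.

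For the lower bound, note that $\delta\|x\|_2\le\|Ax\|_2\le(4d+\delta)\|x\|_2$, so Theorem 6.2 applies to this norm. Let $k$ be the largest integer strictly below $\beta^{-1}\log(1/\varepsilon)$. Then $e^{-\beta k}>\varepsilon$, so $N_m\le k$ is possible for only finitely many $m$. The orders of $\omega_d$ follow from (6.1). $\square$

The threshold $m_0$ is not explicit. At constant accuracy, Theorem 5.1 gives an explicit one.

**Corollary 6.1.** *Let $m\ge\max(2,\delta^{-1/2})$. Every modulus scheme for $A=L_m(\delta)$ on $U_m$ with $\varepsilon(\Phi)\le\frac14$ in $\|\cdot\|_A$ has depth at least $\big(48(1+d\pi^2)\big)^{-1/2}/\omega_d(\delta)$.*

*Proof.* The least eigenvalue satisfies $\lambda\le\delta+d\pi^2/m^2\le(1+d\pi^2)\delta$. Its unit eigenvector $w$ is proportional to $\prod_i\sin\frac{\pi x_i}{m+1}$. The vector $(-1)^{x_1}w_x$ is an eigenvector for a different eigenvalue, so it is orthogonal to $w$.

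Hence the vector $u$ that equals $w$ on $F$ and vanishes elsewhere has $\|u\|_2^2=u^\top w=\frac12$. It follows that $u^\top A^{-1}u\ge1/(4\lambda)$, and so $\|(A^{-1})_{FF}\|_2\ge1/(2\lambda)$. Since $(A^{-1})_{xx}\le g_d(\delta)$, Theorem 5.1 gives the claim. $\square$

**Remark 6.1.** These bounds count rounds of modulus evaluations, and the lower bounds charge nothing for linear algebra. They concern the worst case over $q\in U_m$ and the initial vector. They do not bound the asymptotic rate as $k\to\infty$ on one fixed grid, or the cost of the methods excluded in Remark 3.1. For $d=1$ each round of Method 4.1 costs $O(n)$ operations. For $d\ge2$ it costs $O(n\log n)$ with fast sine transforms.

## 7. Conclusions

For shifted Laplacians on large grids with alternating signs in $q$, we have determined the optimal worst-case number of rounds of a modulus scheme up to a constant factor. On the two symmetric test families of [5] it is of order $\kappa^{1/4}$ and $\sqrt{\kappa/\log\kappa}$ per digit. The accumulated shift method attains these orders from every initial vector without using the signs of $q$. No solution-preserving choice of the matrices in Method 1.1, made from $A$ and those signs, improves them. For irreducible symmetric $M$-matrices whose inverse has constant diagonal, our constant-accuracy bounds for schemes independent of $q$ agree up to logarithmic factors. The corresponding question for nonsymmetric $H_+$-matrices is not treated here.
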